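# Universal Consistency of Forest-RC: Half of the Features per Cut Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Forest-RC is Breiman's random forest with oblique cuts: each node takes the best cut along a few random linear combinations of $L$ of the $d$ features. Existing consistency results for greedy forests restrict the regression function, force balanced cuts, or optimize over dense directions, and so they leave this algorithm unresolved. In this paper, we show that the threshold for universal consistency is $d=2L$. If $d>2L$, there is a single classification problem on which the forest is inconsistent for every number of trees and every superpolylogarithmic node size. If $d\le 2L$, the forest is consistent for every distribution with bounded responses, provided that the node size grows slowly and that each cut of a node with $m$ points leaves at least $m^\beta$ points on both sides. Here $\beta>0$ may be arbitrarily small, and the negative result holds for every $\beta\in[0,1)$. We prove both statements for an arbitrary distribution over feature subsets.

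## 1 Introduction

A random forest averages trees that are grown greedily from randomly proposed cuts. Breiman (2001) introduced two versions. Forest-RI proposes single features. Forest-RC proposes linear combinations of $L$ random features, with independent coefficients uniform on $[-1,1]$. Sparse combinations are cheap to evaluate and reveal interactions that no single feature shows, and they remain in use (Tomita et al., 2020).

In this paper, we ask how large $L$ must be for Forest-RC to be *universally consistent*, that is, consistent without assumptions on the features or on the regression function.

Most theory for greedy forests concerns axis-parallel cuts and restricts the regression function. Scornet et al. (2015) and Klusowski and Tian (2024) treat additive models. Syrgkanis and Zampetakis (2020), Chi et al. (2022), and Blum et al. (2023) impose conditions under which a good cut is available in every cell.

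Other results change the algorithm. Gordon and Olshen (1978), Meinshausen (2006), and Wager and Athey (2018) enforce cuts that leave a constant fraction of a node on each side, so that cells shrink whatever the labels are. For oblique trees, Zhan et al. (2022) and Cattaneo et al. (2024) obtain consistency when the direction is optimized, exactly or approximately, at the nodes.

On the negative side, Devroye et al. (1996, Chapter 20) and Biau et al. (2008) describe a planar distribution in which infinitely many stripes keep a greedy tree away from a checkerboard. A finite sample contains only finitely many stripes. The example therefore does not determine what happens when the tree is grown until its nodes are small.

To our knowledge, neither consistency nor inconsistency is known for Forest-RC with $2\le L<d$ in that regime. We make two contributions.

First, we prove universal consistency when $d\le 2L$, under a mild restriction on extremely unbalanced cuts. A single cut cannot see an interaction of more than $L$ features. However, we show that a growing tree must eventually make *some* $L$ features nearly constant on each cell. One cut can then see all the remaining features.

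Second, we prove inconsistency when $d>2L$, with or without that restriction. This result covers Breiman's splitting rule with bootstrap samples, for classification and for regression.

**Notation:** We write $[d]=\{1,\dots,d\}$, $x_S$ for the coordinates of $x$ in $S$, $|x|$ for the Euclidean norm, and $\mathbf e_i$ for the $i$-th unit vector. We identify a node $A$ with its set of sample indices, and $\bar Y_A$ is its mean response. Its *cell* is the corresponding region of $\mathbb R^d$.

## 2 Preliminaries

Let $Q$ be a distribution on $\mathbb R^d\times[0,1]$ and let $B$ be a halfspace. The *gain* of $B$ is
$$
G_Q(B):=\frac{\mathrm{Cov}_Q(Y,\mathbb 1_B)^2}{Q(B)(1-Q(B))},
$$
with $0/0:=0$. It equals $Q(B)(1-Q(B))$ times the squared difference between the mean responses on the two sides. Hence
$$
4\,\mathrm{Cov}_Q(Y,\mathbb 1_B)^2\le G_Q(B)\le \min\{Q(B),1-Q(B)\}. \tag{1}
$$
If $Q$ is the empirical distribution of a node with $m$ points, the cut lowers the residual sum of squares by $mG_Q(B)$. This is the CART criterion (Breiman et al., 1984), which is equivalent to the Gini criterion for binary responses.

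Fix a distribution over nonempty subsets of $[d]$. Let $\mathcal S$ be its support, and assume that every feature belongs to some member of $\mathcal S$. A *random direction* $\theta$ is obtained by drawing $S$, drawing $\theta_S$ uniformly from $[-1,1]^S$, and setting the other coordinates to zero. Forest-RC is the case in which $S$ is uniform over the sets of size $L$.

A *cut* of a node along $\theta$ uses a threshold midway between two consecutive distinct values of $\theta\cdot X_j$ in that node. For a parameter $\beta\in[0,1)$, a cut of a node with $m$ points is *admissible* if each side has at least $m^\beta$ points. When $\beta=0$, every cut is admissible, as in Breiman's rule.

> **Algorithm 1: Growing a Tree**
>
> **Input:** a node with $m$ points, node size $k$, number of candidates $F$, exponent $\beta$.
>
> 1. If $m\le k$, return a leaf.
> 2. Draw a *batch* of $F$ independent random directions. If none has an admissible cut, draw a new batch. After $m$ unsuccessful batches, return a leaf.
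> 3. Take an admissible cut of largest empirical gain along the directions of the batch, and recurse on both sides.

Each leaf predicts its mean response. Redrawing in Step 2 serves to handle tied feature values.

## 3 Problem Definition

Let $(X,Y)$ take values in $\mathbb R^d\times[0,1]$. Let $\mu$ be the law of $X$, and let $f(x):=\mathbb E[Y\mid X=x]$. We observe $n$ independent copies of $(X,Y)$. Each tree is grown either on this sample or on a bootstrap resample of size $n$, with repeated points counted with multiplicity. The forest $\hat f_n$ is the average of any number of such trees. The parameters $d$, $F$, $\beta$ and the subset distribution are fixed.

**Problem 1 (Universal Consistency).** *Determine the families $\mathcal S$ for which*
$$
\mathbb E\int(\hat f_n-f)^2\,d\mu\to0
$$
*for every distribution of $(X,Y)$.*

Throughout, the node size $k=k_n\le n$ grows faster than every power of $\log n$:
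$$
\log k_n/\log\log n\to\infty. \tag{2}
$$

## 4 Proposed Criterion

### 4.1 The Covering Condition

The answer to Problem 1 depends only on the following property of $\mathcal S$:
$$
\text{for every } S\in\mathcal S \text{ there is } S'\in\mathcal S \text{ with } S\cup S'=[d]. \tag{C}
$$
For Forest-RC, (C) says exactly that $d\le 2L$.

### 4.2 A Hard Distribution

If (C) fails, we can partition $[d]$ into sets $T$ and $H$ such that $T$ contains a member of $\mathcal S$ and no member of $\mathcal S$ contains $H$. Let $h:=|H|\ge2$. We hide a parity in $H$ and protect it with decoys that absorb every cut involving $H$. The features in $T$ act as a clock: cuts along them use up the sample before the decoys run out.

Let $J$ be a large integer, and define
$$
\pi(u):=\frac13+\sum_{l\ge0}(J+l)^{-5}\,\mathrm{dist}(2^lu,\mathbb Z),\qquad u\in[0,1].
$$
Draw $U$ uniformly from $[0,1]$, and set every coordinate of $X_T$ to $2^{-J}U$. Independently, draw a latent value $W$ of one of two kinds.

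- **Pairs.** For each $i\in H$ and $j\ge J$, let $W=(i,j)$ with probability $j^{-2}$. Draw $Y\sim\mathrm{Bernoulli}(\pi(U))$, and set $X_H=(h+1+q^{-3})\mathbf e_i$ with $q=2j+1-Y$.
- **Vertices.** With the remaining probability, let $W=z$ be uniform on $\{-1,1\}^H$. Set $X_H=z$, and draw $Y\sim\mathrm{Bernoulli}\big(\pi(U)+\frac13\prod_iz_i\big)$.

We call the event $\{X_H=(h+1+q^{-3})\mathbf e_i\}$ *decoy $q$ of ray $i$*. Its label is $1$ for even $q$ and $0$ for odd $q$. The decoys of ray $i$ accumulate at the *base point* $b_i:=(h+1)\mathbf e_i$.

## 5 Theoretical Analysis

We first show that (C) is sufficient and then that it is necessary. Appendix A contains the proofs.

For $\beta\in(0,1)$, put $a:=\beta/(6d+1)$ and $\gamma:=\beta a^d$. Fix $R\ge1$ and $\eta>0$. A sample point is *inner* if $|X_j|\le R$, and $\nu(A)$ is the number of points of $A$ that are not inner. A node is *narrow* if there is $S\in\mathcal S$ such that $|x_S-x'_S|\le\eta$ for all of its inner points $x,x'$.

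The first lemma says that nodes become narrow while they are still polynomially large. Its proof uses neither the labels nor (C).

**Lemma 1 (Narrowing).** *Let $\beta\in(0,1)$, and let $\mathcal P$ be the set of maximal nodes with at most $n^{a^d}$ points. Every member of $\mathcal P$ has at least $n^\gamma$ points. The expected number of points in members that are not narrow is $o(n)$, uniformly over samples.*

The second lemma says that a random direction detects any signal carried by one member of $\mathcal S$.

**Lemma 2 (Detection).** *Let $\omega\in\mathbb R^d$ be supported in a member of $\mathcal S$, and let $\tau\in(0,1)$. There are $p,\kappa>0$, independent of the sample, with the following property. If a node $A$ satisfies*
$$
\Big|\sum_{j\in A}(Y_j-\bar Y_A)\,e^{\mathrm i\,\omega\cdot X_j}\Big|\ge\tau|A|+2\nu(A),
$$
*then, with probability at least $p$, a random direction has a cut of empirical gain at least $\kappa$.*

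Under (C), the features that still vary in a narrow node lie in one member of $\mathcal S$. The two lemmas then give consistency.

**Theorem 1 (Sufficient condition).** *Suppose that (C) and (2) hold, $\beta\in(0,1)$, and $k_n=o(n^\gamma)$. Then the forest is consistent for every distribution on $\mathbb R^d\times[0,1]$.*

For the converse, we show that a typical tree never resolves the parity of Section 4.2.

**Lemma 3 (Hidden parity).** *Consider the distribution of Section 4.2, with $J$ large in terms of $d$, $F$, and the subset distribution. Let $\beta\in[0,1)$ and assume (2). Uniformly over the possible values $x$ of $X$ for which $x_H$ is a vertex, a tree predicts more than $0.35$ at $x$ with probability at most $0.01+o(1)$.*

**Theorem 2 (Necessary condition).** *Suppose that (C) fails. There is a distribution with bounded $X$ and $Y\in\{0,1\}$ such that, for every $\beta\in[0,1)$, every $k_n$ satisfying (2), and any number of trees,*
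$$
\liminf_{n\to\infty}\ \mathbb E\int(\hat f_n-f)^2\,d\mu\ge\frac1{25}.
$$
*The same bound holds for the excess misclassification probability, whether the forest thresholds $\hat f_n$ at $1/2$ or takes a majority vote.*

**Corollary 1.** *Let $\beta\in(0,1)$, and let $k_n=o(n^\gamma)$ satisfy (2), for example $k_n=\lceil e^{\sqrt{\log n}}\rceil$. For every $F\ge1$, Forest-RC is universally consistent if and only if $d\le2L$.*

Thus pairs of features suffice exactly up to dimension four, and triples exactly up to dimension six. In higher dimensions, the forest still learns interactions of order at most $L$.

**Theorem 3 (Low-order interactions).** *Let $\mathcal S$ be arbitrary, let $\beta\in(0,1)$, and let $k_n=o(n)$ satisfy (2). The forest is consistent whenever $f$ lies in the $L^2(\mu)$-closure of the sums $\sum_{S\in\mathcal S}f_S(x_S)$ of square-integrable functions.*

When $d>2L$, the order $L$ cannot be raised. Indeed, we may take $|H|=L+1$ in Section 4.2. The regression function is then a function of $x_H$ plus $\pi(u)\big(1-\sum_{i\in H}\mathbb 1[x_i>1]\big)$, so it has interaction order $L+1$.

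## 6 Relation to Earlier Results

The proof of Theorem 1 does not use independence within a batch. It needs only that each direction has the stated marginal law and that different batches are independent. It therefore also covers CART and Forest-RI in the plane,with any number of candidate features and $\beta>0$. This is compatible with the planar example of Biau et al. (2008), because a tree grown on a finite sample uses up the stripes and then continues.

Our decoys take the idea of an infinite alternating sequence from that example. The clock is the new ingredient: it makes the obstruction persist in finite samples, and Theorem 1 shows that the extra dimensions it uses are necessary when $\beta>0$.

Lemma 2 is a quantitative Cramér–Wold argument. For binary responses, it bounds from below the Kolmogorov–Smirnov statistic along a random direction. Cuesta-Albertos et al. (2007) studied the detection of a distribution difference along a random dense direction, and Hara et al. (2017) used this statistic along random combinations of two features.

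Comparing the training error with a fixed function, and converting the excess into a gain, follows Klusowski and Tian (2024) and Cattaneo et al. (2024). Theorem 3 is an adaptation of their argument to random directions. Lemma 1 is what removes the assumption on $f$ in Theorem 1.

## 7 Conclusion

We characterized the feature-subset distributions for which greedy forests with random oblique cuts are universally consistent. For Forest-RC, each cut must combine at least half of the features. Condition (C) also shows that this cost comes from fixing the subset size. If each feature is included independently with probability $\min\{1,2/d\}$, and empty sets are redrawn, then (C) holds in every dimension with $O(1)$ features per direction on average.

Our positive result requires $\beta>0$, and the case $\beta=0$ with $d\le2L$ remains open. Our hard distribution is singular, and we do not know whether it can be given a density.

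## Appendix A: Proofs of the Theorems

### A.1 Preliminaries

Let $P$ be the law of $(X,Y)$, and let $P_n$ be the empirical distribution of the sample on which a tree is grown.

**Lemma 4.** *Let $\mathcal T_N$ be the class of $[0,1]$-valued functions that are constant on the leaves of a tree with halfspace cuts and at most $N$ leaves. If $N\log n=o(n)$, then*
$$
\mathbb E\sup_{g\in\mathcal T_N}\big|(P_n-P)(Y-g(X))^2\big|\to0.
$$

**Proof.** There are at most $4^N$ tree shapes, and halfspaces induce at most $(n+1)^{d+1}$ subsets of $n$ points. Rounding the leaf values to multiples of $1/n$ changes each loss by at most $2/n$ and leaves at most $(4(n+1)^{d+2})^N$ loss vectors. Symmetrization and the maximal inequality for finite classes give the bound $O(\sqrt{N\log n/n})$, for every $P$. For a bootstrap sample, apply this bound a second time with $P$ replaced by the empirical distribution of the data. ∎

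**Lemma 5.** *Let $Y\in\{0,1\}$ and assume (2). There is a sequence $\varepsilon_n$, decaying faster than every power of $\log n$, such that the following holds with probability $1-o(1)$. Every axis-parallel box with at least $\sqrt k$ sample points has probability at least $1/n$. Conditionally on such a box, $P_n$ and $P$ differ by at most $\varepsilon_n$ in the mean of $Y$, and in the probability and the gain of every halfspace.*

**Proof.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of fixed VC dimension, they imply that, with probability $1-o(1)$, every set $E$ in the class satisfies
$$
|P_n(E)-P(E)|\le C\Big(\sqrt{P(E)\log n/n}+\log n/n\Big).
$$
Two applications give the same form for a bootstrap sample. Take the sets $(\text{box}\cap\text{halfspace})\times\mathcal Y$ with $\mathcal Y\subseteq\{0,1\}$. A box with at least $\sqrt k$ points then has probability at least $\sqrt k/(2n)$. All conditional probabilities given that box are accurate to $O(k^{-1/4}\sqrt{\log n})$.

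Let $p_1,p_2$ be the probabilities of the two sides of a halfspace, and let $y_1,y_2$ be their probabilities jointly with $Y=1$. The gain is $y_1^2/p_1+y_2^2/p_2-(y_1+y_2)^2$. The claim follows because $y^2/p$ is Lipschitz on $\{0\le y\le p\}$. ∎

**Lemma 6.** *Let $I\subseteq[0,1]$ be an interval, and put $\lambda:=J+\log_2(1/|I|)$. Let $\bar\pi$ be the mean of $\pi$ on $I$, and let $\Psi(u):=\int_{I\cap[0,u]}(\pi-\bar\pi)$. For absolute constants $c,C>0$,*
$$
\sup_I\pi-\inf_I\pi\le C\lambda^{-4},\qquad \sup_u|\Psi(u)|\ge c\lambda^{-5}|I|.
$$

**Proof.** The oscillation is at most $\sum_{y\ge J}y^{-5}\min\{1,2^{y-\lambda}\}$. Splitting the sum at $y=\lambda/2$ gives the first bound.

For the second, choose a dyadic interval $D$ in the closure of $I$ with $|D|=2^{-l}\ge|I|/4$. Integrate $\pi$ against the function with values $-1,1,1,-1$ on the four quarters of $D$. Terms of $\pi$ with index below $l$ are affine on $D$ and contribute zero. Terms with index above $l$ have the same mean on every quarter and also contribute zero. Term $l$ contributes $(J+l)^{-5}|D|/8$. The absolute value of the integral is at most $6\sup|\Psi|$, and $J+l\le\lambda+2$. ∎

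### A.2 Proofs

**Proof of Lemma 1:** For $r=d,d-1,\dots,0$, put $M_r:=n^{a^{d-r}}$ and $w_r:=M_r^{-5}$. Let $\mathcal P_r$ be the set of maximal nodes with at most $M_r$ points. Thus $\mathcal P_d$ consists of the root, and $\mathcal P_0=\mathcal P$. By admissibility, every member of $\mathcal P_r$ has at least $M_r^\beta$ points. For $r=0$, this is the first claim.

Call a node *$r$-flat* if its inner points lie within $w_r$ of an affine subspace of dimension $r$. Call a member of $\mathcal P_r$ *bad* if it is neither narrow nor $r$-flat, and let $Z_r$ be the number of points in bad members. We have $Z_d=0$, and a $0$-flat node is narrow for large $n$. It suffices to prove
$$
\mathbb EZ_{r-1}\le\mathbb EZ_r+o(n). \tag{3}
$$

Descendants of narrow nodes are narrow. So consider a member $A$ of $\mathcal P_r$ that is $r$-flat and not narrow, and condition on the tree above it. Write $M=M_r$ and $w=w_r$. Let $V$ be the associated affine subspace, let $\Pi$ be the projection onto $V$, and let $\theta_V$ be the component of a direction $\theta$ parallel to $V$.

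*All cuts below $A$ are transversal to $V$.* For every $S\in\mathcal S$, there are inner points $x,x'$ of $A$ with $|x_S-x'_S|>\eta$. Some coordinate in $S$ then differs by more than $\eta/\sqrt d$. Hence a random direction with support $S$ satisfies $|\theta\cdot(x-x')|\le M^{-3}$ with probability at most $\sqrt d\,M^{-3}/\eta$.

At most $2FM^2$ directions are drawn in the subtree of $A$. With probability $1-O(1/M)$, none of them has this property. Since $|\theta|\le\sqrt d$ and $|\Pi x-\Pi x'|\le2R$, all of them then satisfy
$$
|\theta_V|\ge\frac{M^{-3}-2\sqrt d\,w}{2R}\ge\frac{M^{-3}}{4R}. \tag{4}
$$

*Few descendants are bad.* Assume (4). Let $A'$ be a bad member of $\mathcal P_{r-1}$ below $A$, and let $K'\subset V$ be the convex hull of its projected inner points. Since $w\le w_{r-1}/2$, the set $K'$ does not lie within $w_{r-1}/2$ of any hyperplane of $V$.

John's theorem (1948) says that a convex body in $\mathbb R^r$ contains an ellipsoid whose $r$-fold dilation about its center contains the body. Therefore $K'$ contains a ball of $V$ of radius
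$$
\rho:=\frac{w_{r-1}}{2d}=\frac{M^{-5a}}{2d}.
$$
Denote its center by $z'$.

Two such nodes $A'$ and $A''$ are separated by the cut at their last common ancestor. Let it have direction $\theta$ and threshold $s$. Up to orientation, $\theta\cdot y\le s+\sqrt d\,w$ on $K'$ and $\theta\cdot y\ge s-\sqrt d\,w$ on $K''$. By (4) and $5a<2$, for large $n$,
$$
|z'-z''|\ge2\rho-\frac{2\sqrt d\,w}{|\theta_V|}\ge2\rho-8R\sqrt d\,M^{-2}\ge\rho .
$$
The centers lie in a ball of radius $R$, so there are at most $(1+2R/\rho)^d=O(M^{5ad})$ of them. Each of the corresponding nodes has at most $M^a$ points. Together they contain
$$
O(M^{(5d+1)a})=o(M^\beta)=o(|A|)
$$
points. Summing over $A$ proves (3). ∎

**Proof of Lemma 2:** Let $S\in\mathcal S$ contain the support of $\omega$. With some probability $p>0$, a random direction is a positive multiple of a vector $\omega'$ that is supported in $S$ and satisfies $|\omega'-\omega|<\tau/(2R)$.

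Put $D:=(|\omega|+1)R$, and let $\psi(x)$ be $\omega'\cdot x$ clipped to $[-D,D]$. The difference $|e^{\mathrm i\psi(x)}-e^{\mathrm i\omega\cdot x}|$ is at most $\tau/2$ at inner points and at most $2$ elsewhere. The residuals $Y_j-\bar Y_A$ lie in $[-1,1]$ and sum to zero. Hence
$$
\frac{\tau|A|}2\le\Big|\sum_{j\in A}(Y_j-\bar Y_A)e^{\mathrm i\psi(X_j)}\Big|
\le\int_{-D}^{D}\Big|\sum_{j\in A}(Y_j-\bar Y_A)\mathbb 1[\omega'\cdot X_j>s]\Big|\,ds .
$$
Some threshold therefore has empirical covariance at least $\tau/(4D)$ in absolute value. By (1), we may take $\kappa=\tau^2/(4D^2)$. ∎

**Proof of Theorem 1:** By Jensen's inequality, it suffices to treat one tree. Fix $\epsilon\in(0,1)$, $R\ge1$, and a finite sum
$$
g(x)=\sum_lc_l\cos(\omega_l\cdot x+\phi_l).
$$
Such sums are dense in $L^2(\mu)$, because a finite signed measure with zero Fourier transform is zero. Put
$$
\Lambda:=1+\sum_l|c_l|,\qquad \tau:=\frac{\epsilon}{4\Lambda},\qquad \eta:=\frac{\tau}{1+\max_l|\omega_l|}.
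$$
Condition on the sample, and define the *excess* of a node by
$$
\mathcal E(A):=\sum_{j\in A}(Y_j-\bar Y_A)^2-\sum_{j\in A}(Y_j-g(X_j))^2 .
$$
We have $\mathcal E(A)\le|A|$, and a cut never increases the total excess. Expanding the squares gives
$$
\mathcal E(A)=2\sum_{j\in A}(Y_j-\bar Y_A)g(X_j)-\sum_{j\in A}(g(X_j)-\bar Y_A)^2. \tag{5}
$$

Every sample point lies in a member of $\mathcal P$ or in a leaf with more than $M_0=n^{a^d}$ points. By Lemma 1, the members of $\mathcal P$ that are not narrow contribute expected excess at most $o(n)$. We treat the other two cases in turn.

*Large leaves.* Consider a node with $m>M_0\ge k$ points. Call it *blocked* if, for every $S\in\mathcal S$, all but at most $2m^\beta$ of its points share one value of $x_S$.

Distinct values of $x_S$ almost surely have distinct projections on a random direction with support $S$. If the node is not blocked, each batch therefore has an admissible cut with probability at least $p_0$, the smallest probability of a member of $\mathcal S$. So, except with probability $2n(1-p_0)^{M_0}=o(1)$, all large leaves are blocked.

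In a blocked node, all but $2|\mathcal S|m^\beta$ points equal one point $x^*$. Comparing $\bar Y_A$ with the constant $g(x^*)$ gives $\mathcal E(A)\le O(m^\beta)=o(m)$. Thus large leaves contribute expected excess at most $o(n)$.

*Narrow members of $\mathcal P$.* Call a narrow node *active* if $\mathcal E(A)>\epsilon|A|+8\Lambda\nu(A)$. By (5), an active node has an index $l$ with
$$
\Big|\sum_{j\in A}(Y_j-\bar Y_A)e^{\mathrm i\omega_l\cdot X_j}\Big|>2\tau|A|+4\nu(A).
$$
Let $S$ witness narrowness, and let $\omega$ be $\omega_l$ with its coordinates in $S$ set to zero. By (C), $\omega$ is supported in a member of $\mathcal S$. On the inner points of $A$, the function $e^{\mathrm i\omega_l\cdot x}$ is within $\tau$ of a fixed unimodular multiple of $e^{\mathrm i\omega\cdot x}$. Hence the hypothesis of Lemma 2 holds for $\omega$.

Only finitely many vectors $\omega$ arise, so we may use common constants $p$ and $\kappa$. By (1), a cut of gain at least $\kappa$ leaves at least $\kappa|A|$ points on each side. It is admissible if $|A|>k$ and $n$ is large.

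Let $\mathcal Q_0$ be the set of narrow members of $\mathcal P$. It is determined by draws at their strict ancestors. Obtain $\mathcal Q_{t+1}$ from $\mathcal Q_t$ by letting every node with more than $k$ points draw its next batch and split if it can. Consider the first $t^*:=\lceil1/(p\kappa\epsilon)\rceil$ rounds. Since $t^*<k$ for large $n$, no node exhausts its attempts during these rounds.

Let $m_t$ be the number of points in active nodes of $\mathcal Q_t$ that have more than $k$ points. Round $t$ lowers the residual sum of squares by at least $p\kappa\,\mathbb Em_t$ in expectation. The total decrease is at most $n$, so $\mathbb Em_t\le\epsilon n$ for some $t<t^*$.

Moreover, $\mathcal Q_t$ has at most $2^{t^*}n^{1-\gamma}$ nodes. Those with at most $k$ points therefore contain $o(n)$ points in total. Hence the expected total excess of $\mathcal Q_t$ is at most $2\epsilon n+8\Lambda\nu([n])+o(n)$.

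*Conclusion.* Let $\hat t$ be the prediction of the final tree. Adding the three cases and averaging over the sample gives
$$
\mathbb E\,P_n(Y-\hat t(X))^2\le P(Y-g(X))^2+2\epsilon+8\Lambda\,\mu(|x|>R)+o(1).
$$
The tree has at most $n/k^\beta$ leaves, so Lemma 4 applies by (2). Subtracting $P(Y-f(X))^2$, we obtain
$$
\limsup_{n\to\infty}\ \mathbb E\int(\hat t-f)^2d\mu\le\int(g-f)^2d\mu+2\epsilon+8\Lambda\,\mu(|x|>R).
$$
Let $R\to\infty$, then $\epsilon\to0$, and finally $g\to f$. ∎

**Proof of Lemma 3:** The constants $c,C>0$ may depend on $d$, $F$, and the subset distribution, but not on $J$ or $n$. We take $J$ large and then $n$ large. Fix a sample on which the conclusion of Lemma 5 holds. The batches drawn along the path of $x$ are independent and identically distributed. Extend them to an infinite sequence indexed by $s=0,1,\dots$, and write $t:=J+s$.

*Step 1: Typical directions.* A direction *touches* $H$ if $\theta_H\ne0$. A *clock batch* has no direction that touches $H$. For $i\in H$, an *$i$-batch* is one whose directions all satisfy $\theta_i>\theta_{i'}\ge0$ for every $i'\in H\setminus\{i\}$.

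Each of these $h+1$ types has positive probability. By the strong law of large numbers, there are $p\in(0,1)$ and $s_0$, independent of $J$, such that the following holds with probability at least $0.995$.

> (E1) For every $s$, each type occurs at least $ps-s_0$ times among the first $s$ batches.

By a union bound, the following fails with probability at most $C\sum_{t\ge J}t^{-2}\le0.005$.

> (E2) For every $s$, each direction $\theta$ of batch $s$ satisfies $|\theta_H\cdot v|\ge t^{-2}$ for every $v\in\mathbb Z^H$ that has $\|v\|_\infty\le h+2$ and does not vanish on the support of $\theta$.

We assume both events. We also assume, as holds almost surely, that no direction has coordinates summing to zero.

*Step 2: The invariant.* A cell is *regular* if there are an interval $I$ and indices $(q_i)_{i\in H}$ with the following property. A possible value of $X$ lies in the cell exactly when $U\in I$ and $X_H$ is either a vertex or a decoy $q\ge q_i$ of some ray $i$. On the possible values of $X$, a regular cell coincides with a box. Let $Q$ be the conditional law on the cell, and let $\lambda,\bar\pi,\Psi$ be as in Lemma 6.

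Let $n_0$ and $n_i$ count the clock batches and the $i$-batches among the first $s$. Put $N:=2^{17}$. We prove by induction that the node at depth $s$ on the path is reached after exactly $s$ batches, has at least $\sqrt k$ points, and has a regular cell with
$$
2J+n_i\le q_i\le2J+Ns,\qquad \lambda^3\ge J^3+c_0n_0. \tag{6}
$$
Here $c_0>0$ is an absolute constant. The root satisfies these conditions.

By (6), (E1), and Lemma 5,
$$
pt\le q_i\le Nt,\qquad t\le C\lambda^3,\qquad J\le\lambda\le J+\log_2n. \tag{7}
$$
In particular, $\varepsilon_n$ is negligible compared with every fixed negative power of $\lambda$ or $t$.

Suppose that the node has more than $k$ points and that some halfspace along the batch has true gain at least $c\lambda^{-10}$. By Lemma 5 and (1), an empirically best cut among *all* cuts along the batch leaves a fraction at least $c(\log n)^{-10}$ on each side. By (2), it is admissible, and both children have at least $\sqrt k$ points. Thus the selected cut maximizes the empirical gain without constraint, and its true gain is within $2\varepsilon_n$ of the best in the batch. Steps 3 and 4 verify the premise in every case.

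Let $w\ge1/2$ be the total probability of the vertices and of the pairs whose two decoys survive. Let $w'\le Ct^{-2}$ be the total probability of the pairs of which only the decoy labeled $0$ survives. On the cell, the unnormalized density of $(U,Y)$ is
$$
w\,\pi(u)\ \text{ for }Y=1,\qquad (w+w')(1-\pi(u))\ \text{ for }Y=0. \tag{8}
$$
Hence $|\mathbb E_QY-\bar\pi|\le Ct^{-2}$. By Lemma 6 and (7),
$$
\delta:=\sup_{u\in I}|\pi(u)-\mathbb E_QY|\le Ct^{-4/3},\qquad 0.32\le\mathbb E_QY\le0.34. \tag{9}
$$

*Step 3: Clock batches.* A direction that does not touch $H$ orders the points by $U$. Consider a threshold $u$ at relative position $\xi\in(0,1)$ in $I$. By (8),
$$
\mathrm{Cov}_Q(Y,\mathbb 1[U\le u])=\frac{w(w+w')\,|I|\,\Psi(u)}{\mu(\text{cell})^2},
$$
and the unnormalized density of $U$ lies in $[1/2,1]$. So the gain is within absolute constant factors of $\Psi(u)^2/(|I|^2\xi(1-\xi))$.

By Lemma 6, the best gain is at least $c\lambda^{-10}$. The same lemma gives $|\Psi(u)|\le C\lambda^{-4}|I|\xi(1-\xi)$, so the gain at $u$ is at most
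$$
C\lambda^{-8}\xi(1-\xi). \tag{10}
$$
In a clock batch, the selected cut therefore has $\xi(1-\xi)\ge c\lambda^{-2}$. Both children are regular with the same indices $q_i$, and $\lambda$ increases by at least $c\lambda^{-2}$. All constants in this step are absolute, so (6) is preserved for a suitable $c_0$.

*Step 4: Other batches.* We show that the selected cut removes between $1$ and $N$ whole decoys from the outer end of one ray, and nothing else.

(a) *Positions of the projections.* Let $\theta$ touch $H$. On the cell, $\theta_T\cdot X_T$ varies by at most $d2^{-\lambda}\le t^{-11}$, by (7). On ray $i$, the value $\theta_H\cdot X_H$ is within $(pt)^{-3}$ of $\theta_H\cdot b_i$.

If $\theta_i\ne0$, then (E2) separates $\theta_H\cdot b_i$ by at least $t^{-2}$ from the projections of all vertices and all other base points. It also gives $|\theta_i|\ge t^{-2}$. For $q\le t^2$, the values of $\theta_H\cdot X_H$ on decoys $q$ and $q+1$ then differ by at least $t^{-10}\ge3t^{-11}$. These decoys therefore project onto disjoint intervals, in the order of their indices, and beyond all later decoys of the ray.

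Call ray $i$ *exposed* for $\theta$ if $b_i$ projects strictly above all vertices and all other base points. In that case $\theta_i>0$, and the whole ray projects above the rest of the cell. Since $(h+1)\max_{i\in H}|\theta_i|>\sum_{i\in H}|\theta_i|$, some ray is exposed for $\theta$ or for $-\theta$.

(b) *A lower bound on the gain.* Let ray $i$ be exposed, and put $j:=\lfloor q_i/2\rfloor$. Its outermost decoy has $Q$-probability at least $j^{-2}/4$. The label of that decoy differs from $\mathbb E_QY$ by at least $1/4$. Removing it has gain at least
$$
j^{-2}/64\ge ct^{-2}\ge c\lambda^{-6}. \tag{11}
$$
By (10) and (7), directions that do not touch $H$ have gain at most $Ct^{-8/3}$. Since $t\ge J$ is large, the selected direction touches $H$.

(c) *An upper bound on the gain.* Let $B$ be a halfspace along a direction that touches $H$, with $Q(B)\le1/2$. Call a value of $W$ *clean* if it is a vertex, or if it is a pair whose two decoys survive and for which membership in $B$ depends only on $U$. Let $O$ be the event that $W$ is not clean.

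By (a), each ray has at most the following values that are not clean:

- one incomplete pair;
- one pair that is crossed by the threshold and has both indices at most $t^2$;
- the pairs with an index above $t^2$.

Hence $Q(O)\le Ct^{-2}$.

The direction omits some coordinate of $H$. Flipping that coordinate of a vertex preserves membership in $B$ and reverses the parity, so the parity contributes nothing to the covariance. The clean values thus contribute at most $\delta Q(B)$ in absolute value. It follows that $|\mathrm{Cov}_Q(Y,\mathbb 1_B)|\le\delta Q(B)+Q(B\cap O)$, and
$$
G_Q(B)\le4\delta^2+\frac{4\,Q(B\cap O)^2}{Q(B)}. \tag{12}
$$

(d) *The selected cut is shallow.* Let $B$ be the side of the selected cut with $Q(B)\le1/2$, and orient $\theta$ so that $B$ is the upper side. By (9), (11), and (12), we have $Q(B\cap O)>0$ and $Q(B)\le Ct^{-2}$.

Suppose that no ray is exposed for $\theta$. Then, by (a), some vertex projects above all decoys. Since $B$ meets a decoy, it contains that vertex, whose probability is at least $2^{-h-1}$. This is impossible, so some ray $i$ is exposed.

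Put $j:=\lfloor q_i/2\rfloor$, and note that $4j+1\le t^2$. The surviving decoys of ray $i$ with index at most $4j$ project above everything else. Their total probability is at least $c/t>Q(B)$. Hence $B$ meets only these decoys.

At most two pairs now contribute to $B\cap O$, so $Q(B\cap O)\le4j^{-2}$. For large $J$ and $n$, we have $4\delta^2+2\varepsilon_n\le j^{-2}/128$. Comparing (11) with (12) then gives $Q(B)\le2^{13}j^{-2}$. Each of these decoys has probability at least $j^{-2}/16$, so $B$ contains at most $N$ whole decoys.

(e) *The selected cut splits no decoy.* Suppose that it separates two sample points of one decoy, whose label is $y$. Let $m$ be the size of the node, and move the threshold through this decoy. Let $b$ be the number of sample points above the threshold, and let $D$ be the sum of their residuals. Then $D$ is an affine function of $b$ with slope $y-\bar Y_A$, and $m$ times the empirical gain is
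$$
\frac{D^2}{b}+\frac{D^2}{m-b}.
$$
Both terms are convex in $b$. The second is strictly convex unless $D=-(y-\bar Y_A)(m-b)$ identically. This identity is impossible, since $|y-\bar Y_A|\ge1/5$, while $|D|\le b\le m/10$ at the selected cut. A threshold at one end of the decoy therefore has strictly larger gain, which contradicts Step 2.

By Lemma 5, every surviving decoy of ray $i$ with index at most $4j+1$ contains sample points of the node. So the threshold is the midpoint between sample points of two consecutive decoys. These decoys project onto intervals of length at most $t^{-11}$ that are translates of each other by at least $3t^{-11}$. The midpoint thus lies in the gap between them.

The child containing $x$ is therefore regular with the same $I$, and $q_i$ increases by between $1$ and $N$. In an $i$-batch, only ray $i$ can be exposed, for either orientation of any direction. This proves (6) and completes the induction.

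*Step 5: The leaf.* The leaf containing $x$ is regular and has at least $\sqrt k$ points. By (9) and Lemma 5, its mean response is at most $0.34+\varepsilon_n\le0.35$. The events that we assumed fail with total probability at most $0.01+o(1)$. ∎

**Proof of Theorem 2:** Take the distribution of Lemma 3. For large $J$, the vertices of parity $+1$ have probability at least $0.49$, and $f\ge2/3$ on them. Lemma 3 gives $\mathbb E\hat f_n(x)\le0.36+o(1)$ uniformly at these points. By Jensen's inequality, the limit inferior of the risk is at least
$$
0.49\,(2/3-0.36)^2>1/25 .
$$
By Markov's inequality, $\hat f_n(x)<1/2$ with probability at least $0.28-o(1)$. Applied to the fraction of trees that vote for class $1$, the same inequality shows that the majority vote is $0$ with probability at least $0.98-o(1)$. Predicting $0$ at these points costs $2f-1\ge1/3$ in excess error. In both cases, the excess misclassification probability is asymptotically at least $0.49\cdot0.28/3>1/25$. ∎

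**Proof of Theorem 3:** By assumption, $f$ can be approximated by sums $g$ whose frequencies $\omega_l$ are each supported in a member of $\mathcal S$. For such a sum, (5) shows that Lemma 2 applies to every node with $\mathcal E(A)>\epsilon|A|+8\Lambda\nu(A)$, whether or not the node is narrow. Run the rounds in the proof of Theorem 1 with $\mathcal Q_0$ consisting of the root. The nodes of $\mathcal Q_t$ with at most $k$ points contain at most $2^{t^*}k=o(n)$ points in total. The rest of that proof is unchanged. ∎
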